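# User Rankings from Majority Votes: Learning Permutations from One Bit per Pair

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider learning $r$ rankings of $n$ items when a sampled pair of items reveals only which of the two is preferred by a majority of the rankings. The rankings are independent and uniformly random, and $r$ is odd and larger than a constant that depends on the accuracy sought. We show that $O(n\max\{r,\log n\})$ randomly sampled majority verdicts recover the individual rankings, up to relabeling, with arbitrarily small constant expected average Kendall error. For $r\ge\log n$ this is order-optimal, even among adaptive schemes that may ask arbitrary binary questions. In particular, the full majority tournament reveals its voters' rankings in this sense for $r$ up to a constant multiple of $n$. If the number of verdicts is also at least a constant times $r^3\log^3 n$, recovery takes polynomial time for each fixed accuracy. On the full tournament this allows $r$ of order $n^{2/3}/\log n$.**

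## I. Introduction

A population often holds far fewer distinct rankings than it has members. Mitliagkas, Gopalan, Caramanis and Vishwanath [1] model this by letting each user adopt one of $r$ uniformly random permutations of $n$ items. Their algorithms first cluster the users and then sort within each cluster. Both steps require knowing who made each comparison.

Preferences are often recorded only in aggregate. A committee vote, a head-to-head poll or a panel of annotators may report just the winner of each pair. We ask whether the $r$ rankings can be learned from such verdicts.

Motivating Example: Adding a ranking and its reversal to an electorate changes no majority, so nothing can be guaranteed in the worst case. Random rankings look little better. Each is pivotal on only an $O(r^{-1/2})$ fraction of the pairs, and the verdicts do not say which. Moreover, every tournament is the majority relation of $O(n/\log n)$ rankings [2]. When $r\gg n/\log n$, the true rankings are therefore not even the smallest explanation of the data.

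Work on mixtures of rankings mostly uses several comparisons from each user [3], [4]. Mao and Wu [5] show that groups of $\lfloor\log_2 r\rfloor+1$ linked comparisons are necessary and sufficient to identify a worst-case mixture. Recovery from aggregate data was studied by Jagabathula and Shah [6] for positional marginals. The closest earlier result is due to Farias, Jagabathula and Shah [7], who exactly recover $o(\log n)$ random rankings with generic weights from exact pairwise vote shares. Zhang et al. [8] prove generic identifiability of two Bradley–Terry components from such shares.

Work on majority tournaments, from McGarvey [9] to recent computations [10], has largely asked which tournaments a given number of voters can produce. There is also a literature on recovering latent vectors from random geometric graphs [11], [12]. There the vectors are defined only up to rotation, whereas we need their individual coordinates.

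In this work we show that majority verdicts approximately determine a large odd number $r$ of independent uniform rankings. For $r\ge\log n$, a constant number of verdicts per ranking and per item suffices, so $r$ may be linear in $n$. We also give a polynomial-time algorithm that reaches $r$ of order $n^{2/3}/\log n$. The starting point is a Fourier representation of majority. It shows that, once item popularity is removed, each ranking wrapped around a circle is an approximate eigenvector of the tournament.

Organization: Section II sets up the problem. Section III gives the algorithms, the main results and their implications. Section IV contains the proofs.

Notation: Let $N=\binom n2$. Logarithms are natural unless marked, $\mathrm i=\sqrt{-1}$, and $\Phi$ is the standard normal distribution function. Operator, Frobenius (Hilbert–Schmidt) and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Inner products are conjugate-linear in the first argument. A *phase* is a complex number of modulus one.

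## II. Learning Rankings from Majorities: Setup

Assumption: The permutations $\rho_1,\dots,\rho_r$ are independent and uniform on $\mathcal S_n$, and $r$ is odd.

The *verdict* on a pair of items is
$$M_{ij}=\operatorname{sign}\sum_{l=1}^r\operatorname{sign}\big(\rho_l(i)-\rho_l(j)\big).$$
One may regard the $\rho_l$ as $r$ voters or as the pool of [1]. In the latter case, Hoeffding's inequality shows that the majority of $m\ge6r^2\log n$ users equals $M$ on all pairs with probability at least $1-1/n$.

Each unordered pair is sampled independently with probability $p$. Write $\xi_{ij}=\xi_{ji}$ for the sampling indicator, with $\xi_{ii}=0$, and $s=pN$ for the expected number of verdicts.

Let $d(\pi,\pi')$ be the fraction of pairs that $\pi$ and $\pi'$ order differently. The error of an estimate is
$$\mathrm{err}=\min_{\tau\in\mathcal S_r}\frac1r\sum_{l=1}^r d(\hat\rho_{\tau(l)},\rho_l).$$
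Exact recovery is not a possible goal. Swapping two adjacent items in a ranking leaves $M$ unchanged unless that ranking is pivotal on the pair.

## III. Algorithms, Main Results and Implications

### A. Learning with an Optimal Number of Verdicts

Define
$$F(u)=2\Phi(u)-1,\quad g(u)=e^{-u^2/2},\quad h(u)=u(1-u^2)_+^4,\quad \alpha=\mathrm i\pi\sqrt{\pi r/6}.$$
Call $v\in\mathbb C^I$ *flat* if all its entries have modulus $|I|^{-1/2}$.

**Algorithm 1**

Input: The sampled verdicts, $r$, $p$, and parameters $\varepsilon,\eta>0$. Put $t=1+\sqrt{2/\eta}$.

Output: Rankings $\hat\rho_1,\dots,\hat\rho_r$ (arbitrary if a step is undefined).

Stage 1: Removing Popularity

1. Reserve disjoint groups $J_0,\dots,J_3$ of $\lfloor\varepsilon n\rfloor$ items each. The other items form the *main group*.
2. For $i\notin J_0$, set $\hat c_i=(p|J_0|)^{-1}\sum_{j\in J_0}\xi_{ij}M_{ij}$ and $b_i=\sqrt2F^{-1}(\hat c_i)$. Put $b_i=\infty$ if $|\hat c_i|\ge1$.
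3. Let $I$ and $J$ be the sets of main items with $|b_i|\le t$ and $|b_i|\le1$, respectively. Delete from $J_1,J_2,J_3$ the items with $|b_i|>1$.
4. For the retained items, set
$$\hat A_{ij}=\frac{\xi_{ij}}p\,\alpha\,\frac{M_{ij}-F(b_i-b_j)}{g(b_i-b_j)}.$$
5. Let $P_1,P_2$ be the spectral projections of the Hermitian matrix $H=\hat A_{I\times I}/|I|$ for the intervals $[3/4,\infty)$ and $[2/5,3/4)$.

Stage 2: Separating the Rankings

1. Let $\mathcal L$ list all flat vectors whose entries have arguments in $\eta\mathbb Z\cap[0,2\pi)$.
2. Find a distribution $q$ on $\mathcal L$ minimizing $\|\mathbb E_q vv^*-P_1/r\|_*$.
3. Draw $\lceil r\log(1/\eta)\rceil$ vectors from $q$. Keep a draw $v$ if $|\langle v,v'\rangle|\le1/2$ for every $v'$ kept earlier. Delete or add flat vectors arbitrarily to obtain $v_1,\dots,v_r$.

Stage 3: Cutting the Circles

1. For $k=1,2$, form the $J\times[r]$ matrix with entries $(\sqrt{|I|}\,v_l(i))^k/\sqrt{|J|}$. Let $V_k$ be its Frobenius projection onto the convex set of matrices with norm at most 2 and entries of modulus at most $|J|^{-1/2}$.
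2. For $j\in J_1\cup J_3$, set $\psi_{kl}(j)=k|J|^{-1/2}\sum_{i\in J}\hat A_{ji}V_k(i,l)$.
3. Let $\Theta_l$ be the average over $(j,i,j')\in J_1\times J_2\times J_3$ of
$$\sqrt r\,h(b_i)\,\overline{\hat A_{ij}\psi_{2l}(j)}\;\hat A_{ij'}\psi_{1l}(j').$$
4. Let $\hat\rho_l$ order $I$ by $\arg(-\mathrm i\Theta_lv_l(i))\in[0,2\pi)$, placing the other items arbitrarily.

**Theorem 1** (Random Sampling, Algorithm 1)**.** *For every $\varepsilon_0>0$ there are parameters $\varepsilon,\eta$ and a constant $K$ such that Algorithm 1 has $\mathbb E[\mathrm{err}]\le\varepsilon_0$ whenever $r\ge K$ is odd and*
$$Kn\max\{r,\log n\}\le s\le N.$$

*Proof sketch:* The vectors $(e^{2\pi\mathrm ik\rho_l(i)/n})_i$ are approximate eigenvectors of $H$ with eigenvalue $1/k$. Thus $P_1$ gives the span of the wrapped rankings. Up to phase and small errors, these are the only flat vectors in their span. Each unknown phase determines where a circle must be cut to give a linear order. Its signal has size only $r^{-1/2}$, which is smaller than the error allowed in Stage 2. Stage 3 extracts it with a statistic whose leading term cancels. The details are in Section IV-A.

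Separating signals by their constant modulus is a classical idea [13]. Our converse is a counting argument in the spirit of [1], [12].

**Theorem 2** (Lower Bound on Sample Complexity)**.** *Let an algorithm use either randomly sampled verdicts, $s$ in expectation, or at most $s$ adaptive binary questions of any kind about the rankings. Then*
$$\mathbb E[\mathrm{err}]\ge\frac12-\sqrt{\frac{s+r\log r}{r(n-1)}}.$$

Implications of Theorems 1 and 2:

- For fixed $\varepsilon_0<1/2$, large $n$ and odd $r$ with $\log n\le r\le (n-1)/(2K)$, the sample complexity is $\Theta(rn)$. Majority verdicts are then within a constant factor of adaptive comparisons labeled by their ranking.
- On the full tournament, the error can be made to vanish if $r\to\infty$ through odd values and $r=o(n)$. If $r/n\to\infty$ and $\log r=o(n)$, no method is asymptotically better than guessing.
- Given the estimates, a user of [1] can be assigned the one that best fits $k$ random comparisons from her. By Hoeffding's inequality her expected error is at most $\varepsilon_0+\sqrt{2\log(2r)/k}$.

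### B. Learning in Polynomial Time

Only the list in Stage 2 is exponentially large. We replace it using a semidefinite program. A *degree-6 pseudo-expectation on flat vectors* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most 6 in the real and imaginary parts of $v$. It maps 1 to 1, is nonnegative on squares of real polynomials, and vanishes on multiples of $|v(i)|^2-1/|I|$.

**Algorithm 2**

Run Algorithm 1, constructing $\mathcal L$ as follows.

1. Put $y(i)=\sqrt{|I|}\,v(i)^2$. Find a degree-6 pseudo-expectation on flat vectors minimizing
$$\tilde{\mathbb E}\big[\|v-P_1v\|^2+\|y-P_2y\|^2\big]$$
subject to $\|\tilde{\mathbb E}vv^*\|,\ \|\tilde{\mathbb E}yy^*\|\le(1+2\eta)/r$.
2. Repeat $\lceil n^{1+1/\eta^2}\rceil$ times: draw a standard Gaussian $G$ in the real Hilbert space of Hermitian matrices, compute a top eigenvector of $\tilde{\mathbb E}[(v^*Gv)vv^*]$, and add a nearest flat vector to $\mathcal L$.

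**Theorem 3** (Polynomial Time, Algorithm 2)**.** *For every $\varepsilon_0>0$ there are parameters $\varepsilon,\eta$ and a constant $K$ such that Algorithm 2 runs in time $O(n^K)$ and has $\mathbb E[\mathrm{err}]\le\varepsilon_0$ whenever $r\ge K$ is odd and*
$$K\max\{rn,\ n\log n,\ r^3\log^3n\}\le s\le N.$$

*Proof sketch:* The entrywise square of a wrapped ranking lies near the second eigenspace. This gives a third-moment identity, whose sampling error has a spectral certificate up to $r\approx n^{2/3}$. The certificate follows the method of Ge and Ma [14]. The norm constraints and Gaussian rounding follow Ma, Shi and Steurer [15]. See Section IV-C.

Implications of Theorem 3:

- For large $n$ and odd $r$ with $\log n\le r\le\sqrt{n/\log^3n}$, the optimal sample complexity is attained in polynomial time.
- Pairwise vote shares determine the verdicts. Hence an odd number of equally weighted random rankings, up to order $n^{2/3}/\log n$, can be approximately recovered in polynomial time from the data used in [7]. The exact guarantee there covers $o(\log n)$ rankings.

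## IV. Proofs of Main Results

We first fix $\varepsilon<1/100$, then take $\eta$ small, and finally take $K$ large. Constants $C$ depend only on $\varepsilon$, while $C_t$ may also depend on $\eta$. The symbol $o(1)$ denotes a quantity that tends to zero as $K\to\infty$, uniformly over admissible $(n,r,p)$. For example,
$$\Delta\triangleq\frac1r+\frac r{pn}=o(1).$$
We write $\vartheta$ for any quantity bounded by $C\eta^c+o(1)$ with an absolute $c>0$.

A statement holds *typically* if it fails with probability at most $\varepsilon$. Bounds in expectation hold typically after enlarging the constant, by Markov's inequality. We discard only an absolute number of such events.

Besides the Berry–Esseen, Rosenthal, symmetrization, contraction and decoupling inequalities [16], [17], we use the following facts.

- **(F1)** [16, Thm. 4.6.1] An $a\times r$ matrix with independent, centered, isotropic, $O(1)$-sub-Gaussian rows has norm at most $\sqrt a+C(\sqrt r+u)$ with probability at least $1-2e^{-u^2}$.
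- **(F2)** [18] An $a\times a$ matrix with independent centered entries, bounded by $L$ and of variance at most $v$, has expected norm at most $C(\sqrt{av}+L\sqrt{\log a})$.
- **(F3)** [19] For fixed $a\times a$ matrices $X_j$ and independent signs or standard Gaussians $\sigma_j$, we have $\mathbb P(\|\sum\sigma_jX_j\|\ge u)\le2ae^{-u^2/(2v)}$, where $v=\max\{\|\sum X_jX_j^*\|,\|\sum X_j^*X_j\|\}$. For independent positive semidefinite $X_j$ of norm at most $L$, we have $\mathbb E\|\sum X_j\|\le C(\|\sum\mathbb EX_j\|+L\log2a)$.

### A. Proof of Theorem 1

We expand the majority kernel (Lemmas 1–4), locate its eigenspaces (Lemmas 5–6), separate the rankings (Lemmas 7–8) and find the cuts (Lemmas 9–10).

Give the items independent uniform points $x_1,\dots,x_n\in[0,1]^r$, and let $\rho_l$ be the order of their $l$-th coordinates. Then $M_{ij}=W(x_i,x_j)$, where $W(x,x')=\operatorname{sign}\sum_l\operatorname{sign}(x(l)-x'(l))$. Define
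$$S(x)=\sum_l\big(x(l)-\tfrac12\big),\qquad B=\sqrt{12/r}\,S,\qquad z_l(x)=e^{2\pi\mathrm ix(l)},$$
$$\Pi_k(x,x')=\sum_lz_l^k(x)\overline{z_l^k(x')},\qquad\Lambda=\sum_{k\ne0}\frac{\Pi_k}k.$$
We identify kernels with integral operators and write $B'=B(x')$.

Call an operator on $L^2([0,1]^r)$ *tame* if it multiplies the Fourier coefficient at each $\kappa\in\mathbb Z^r$ by a number of modulus at most $1/(1+|\kappa|_0)$. Here $|\kappa|_0$ counts nonzero coordinates. For instance, $\Lambda/2$ is tame.

**Lemma 1** (Expansion of majority)**.** *Almost everywhere,*
$$\alpha W=\alpha F(B-B')+g(B-B')\Lambda+R,\qquad R=\int_{\mathbb R}m(\theta)D_\theta T_\theta D_\theta^*\,d\theta,$$
*where $D_\theta$ is multiplication by $e^{2\mathrm i\theta S}$, each $T_\theta$ is tame, and $\int|m|\le C/\sqrt r$.*

*Proof:* For an odd integer $u$, integrating the Dirichlet kernel gives
$$\operatorname{sign}u=\frac1{\pi\mathrm i}\,\mathrm{p.v.}\!\int_{-\pi/2}^{\pi/2}\frac{e^{\mathrm i\theta u}}{\sin\theta}\,d\theta.$$
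On $(-1,1)$, the function $u\mapsto e^{\mathrm i\theta(\operatorname{sign}u-2u)}$ is 1-periodic, with Fourier coefficients $\lambda_k=\sin\theta/(\theta+\pi k)$. Multiplying over the coordinates gives
$$W=\frac1{\pi\mathrm i}\,\mathrm{p.v.}\!\int D_\theta\,a_\theta\,D_\theta^*\,d\theta,$$
where $a_\theta$ is the Fourier multiplier
$$a_\theta(\kappa)=\mathbb 1\{|\theta|\le\pi/2\}\,\frac{\prod_l\lambda_{\kappa_l}}{\sin\theta}.$$
Define $a^\circ_\theta(\kappa)$ to be $e^{-r\theta^2/6}/\theta$ at $\kappa=0$, to be $e^{-r\theta^2/6}/(\pi k)$ at $\kappa=ke_l\neq0$, and to be zero elsewhere. Gaussian integration shows that replacing $a_\theta$ by $a_\theta^\circ$ yields $F(B-B')+\alpha^{-1}g(B-B')\Lambda$.

We claim that
$$(1+|\kappa|_0)\,|a_\theta(\kappa)-a^\circ_\theta(\kappa)|\le C(|\theta|+r|\theta|^3)e^{-r\theta^2/6}.\tag{1}$$
For $|\theta|\le\pi/2$ we have $e^{-\theta^2/6-C\theta^4}\le\lambda_0\le e^{-\theta^2/6}$. Also $|\lambda_k|\le\lambda_0|\theta|/(\pi-|\theta|)$ for $k\ne0$.

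Suppose $|\theta|\le\pi/3$. For $|\kappa|_0\le1$, (1) follows from these bounds together with $1/\sin\theta=1/\theta+O(\theta)$ and $1/(\theta+\pi k)=1/(\pi k)+O(\theta)$. For $|\kappa|_0=j\ge2$, it follows from $(1+j)(|\theta|/(\pi-|\theta|))^j\le C\theta^2$. If $|\theta|>\pi/3$, the left side of (1) is at most $Cre^{-r\theta^2/6}$, which suffices.

The right side of (1) integrates to $O(1/r)$, and $|\alpha|=O(\sqrt r)$. ∎

**Lemma 2.** *Under the uniform measure on $[0,1]^r$:*

*(a) $\|\Lambda u\|_4\le C\|u\|_2$.*

*(b) If $u$ has mean zero and $k\in\{1,2\}$, then $\sum_l\|\Lambda(uz_l^k)\|_4^2\le C\|u\|_2^2$.*

*(c) If $T$ is tame, then $\sum_l|\langle uz_l^2,T(u'z_l)\rangle|\le2\sqrt r\,\|u\|_2\|u'\|_2$.*

*Proof:* We have $\Lambda u=\sum_lf_l(x(l))$ with centered $f_l$. By Cauchy–Schwarz, $\|f_l\|_\infty^2\le C\sum_{j\ne0}|\hat u(je_l)|^2$. Independence gives $\|\Lambda u\|_4^2\le C\sum_{l}\sum_{j\ne0}|\hat u(je_l)|^2$, which proves (a).

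For (b), the same bound involves the coefficients $\hat u(je_{l'}-ke_l)$. Each nonzero frequency occurs at most twice.

For (c), the sum is at most
$$\sum_{l,\kappa}\frac{|\hat u(\kappa-2e_l)|\,|\hat u'(\kappa-e_l)|}{1+|\kappa|_0}.$$
In each term, at least one of the two frequencies has a nonzero $l$-th coordinate. Consider the terms where $\kappa'=\kappa-2e_l$ does. Each $\kappa'$ occurs $|\kappa'|_0$ times, and $1+|\kappa|_0\ge|\kappa'|_0$. Cauchy–Schwarz bounds these terms by $\|u\|_2\sqrt r\,\|u'\|_2$. The other case is symmetric. ∎

**Lemma 3** (Popularity estimate)**.** *Let $\zeta_i=(1+|B(x_i)|)\,|\hat c_i-F(B(x_i)/\sqrt2)|$. Then $\mathbb E\zeta_i^4\le C/r^2$.*

*Proof:* Let $c(x)=\mathbb E_{x'}W(x,x')$. Rosenthal's inequality gives $\|\hat c_i-c(x_i)\|_8\le C(pn)^{-1/2}\le C/\sqrt r$.

Given $x$, the $r$ signs defining $W$ are independent. Their sum has mean $2S(x)$ and variance $V(x)=4\sum_lx(l)(1-x(l))$. If $V\ge r/3$, the Berry–Esseen theorem gives $|c-F(2S/\sqrt V)|\le C/\sqrt r$. Since $uF'(u)$ is bounded,
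$$|c-F(B/\sqrt2)|\le C\big(r^{-1/2}+|V/r-2/3|\big).$$
This is trivially true when $V<r/3$. The right side has $L^8$ norm $O(r^{-1/2})$, and $\|B\|_8\le C$. ∎

From now on we condition on the points of $J_0$. The pairs $\omega_i=(x_i,b_i)$, $i\notin J_0$, are then i.i.d., and typically $\|\zeta\|_4\le C/\sqrt r$ still holds.

For $a\in\{1,t\}$, let $\mu_a=\mathbb P(|b|\le a)$, and let $\nu_a$ be the law of $\omega$ given $|b|\le a$. We write $C_1=C$. Separating the cases $|B|\le a+1$ and $|B|>a+1$ shows that
$$|b-B|\le C_a\zeta\quad\text{when }|b|\le a.$$
The central limit theorem and Chebyshev's inequality give $\mu_1\ge0.6$ and $\mu_t\ge1-\eta$. Under $\nu_a$, the point $x$ has a density $w\le1/\mu_a\le2$. Given the sets $I,J_1,J_2,J_3$, their items are i.i.d. with the corresponding laws, and the same holds for $J$. Typically their sizes are $1+o(1)$ times their expectations.

Finally, $\hat A_{ij}=(\xi_{ij}/p)A(\omega_i,\omega_j)$ for the Hermitian kernel
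$$A=\alpha\,\frac{W-F(b-b')}{g(b-b')},\qquad|A|\le C_a\sqrt r.$$

**Lemma 4** (The corrected kernel)**.** *On $L^2(\nu_a)$ we have $A=\Lambda+A_1+A_2$, with $A_1,A_2$ Hermitian, and:*

*(a) $|A_1|\le C_a\sqrt r$, $\|A_1\|_*\le C_a$ and $\|A_2\|\le C_a/\sqrt r$.*

*(b) $\|Au\|_4\le C_a\|u\|_2$.*

*(c) For $k=1,2$, $\sum_l\|\Lambda z_l^k-z_l^k/k\|_4^2\le C$, under both $\nu_a$ and the uniform measure, and $\sum_l\|Az_l^k-z_l^k/k\|_2^2\le C_a$.*

*(d) If $|u|,|u'|\le1$, then $\sum_l|\langle uz_l^2,A_2(u'z_l)\rangle|\le C_a$.*

*Proof:* A kernel depending only on $x,x'$ acts on $u\in L^2(\nu_a)$ as it acts on $w\,\mathbb E[u\mid x]$ under the uniform measure. Hence Lemma 2(a,c) holds on $L^2(\nu_a)$ up to a constant. By Lemma 1 we may take, with pointwise products,
$$A_1=\alpha\frac{F(B-B')-F(b-b')}{g(b-b')},\qquad A_2=\frac{(g(B-B')-g(b-b'))\Lambda+R}{g(b-b')}.$$
For a standard Gaussian $\gamma$,
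$$\frac1{g(b-b')}=\mathbb Ee^{\gamma b}e^{-\gamma b'},\quad g(u)=\mathbb Ee^{\mathrm i\gamma u},\quad F(u)-F(u')=\sqrt{\tfrac2\pi}\,\mathbb E\frac{e^{\mathrm i\gamma u}-e^{\mathrm i\gamma u'}}{\mathrm i\gamma}.$$
Also, $e^{\mathrm i\gamma(B-B')}-e^{\mathrm i\gamma(b-b')}$ is a sum of two products $f(\omega)f'(\omega')$. In each, one factor has modulus one and the other is at most $C_a|\gamma|\zeta$.

Thus $A_1$ is an integral of rank-one kernels whose norms integrate to at most $C_a$. Likewise, $A_2$ is an integral of operators $fTf'$, with $T$ tame and $f,f'$ acting by multiplication. For the terms coming from $R$, we have $\int\|f\|_\infty\|f'\|_\infty\le C_a/\sqrt r$. The other terms have $T=\Lambda/2$ and satisfy the same bound with one sup norm replaced by an $L^4$ norm. Now (a) follows from Hölder's inequality and Lemma 2(a), taking adjoints when necessary. Part (d) follows from Lemma 2(c).

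For (b), note that $|A_1|\le C_a\sqrt r(\zeta+\zeta')$, so the kernel $A_1$ is bounded in $L^4$. The rows of $A$, $A_1$ and $\Lambda$ have $L^2$ norm at most $C_a\sqrt r$, and hence so do those of $A_2$. Therefore
$$\|A_2u\|_4^4\le\|A_2u\|_\infty^2\|A_2u\|_2^2\le C_a\|u\|_2^4.$$

The first part of (c) is Lemma 2(b) with $u=w-1$. The second follows from the first and (a), since Bessel's inequality gives $\sum_l\|A_1z_l^k\|_2^2\le2\|A_1\|_F^2$. ∎

The next lemma is a version of the argument of Koltchinskii and Giné [20].

**Lemma 5** (Sampling a kernel)**.** *Let $X$ be a Hermitian kernel with $m_4=\mathbb E|X|^4<\infty$, and let $\omega_1,\dots,\omega_{n'}$ be i.i.d. Define*
$$\tilde X_{ij}=X(\omega_i,\omega_j)\mathbb 1\{i\ne j\}/n',\qquad\Gamma_{ij}=\langle X(\cdot,\omega_i),X(\cdot,\omega_j)\rangle/n'.$$
*For $Y=\Gamma$ and for $Y=\tilde X^2$, the eigenvalues of $Y$ satisfy*
$$\mathbb E\sum_j\big(\lambda_j(Y)-\|X\|^2\big)_+^2\le Cm_4/n'.$$

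*Proof:* The sum is the squared Frobenius distance from $Y$ to the Hermitian operators with spectrum at most $\|X\|^2$. The nonzero spectrum of $\Gamma$ is that of $\frac1{n'}\sum_iX(\cdot,\omega_i)X(\cdot,\omega_i)^*$. This average has mean $X^2$ and mean squared Frobenius deviation at most $m_4/n'$.

Given $\omega_i,\omega_j$, the entry $(\tilde X^2)_{ij}$ is a sum of independent terms with mean $(1-O(1/n'))\Gamma_{ij}$. Its expected conditional variance is at most $m_4/n'^3$. Hence $\mathbb E\|\tilde X^2-\Gamma\|_F^2\le Cm_4/n'$. ∎

Let $U_k=(z_l^k(x_i)/\sqrt{|I|})_{i\in I,\,l\le r}$, and let $u_1,\dots,u_r$ be the columns of $U_1$. Applying (F1) to the whole main group shows that typically
$$\|U_1\|^2,\ \|U_2\|^2\le1+2\eta.\tag{2}$$

**Lemma 6** (Eigenspaces)**.** *Typically, for $k=1,2$,*
$$\|U_k^*U_k-\mathrm{Id}\|_F^2+\|U_k-P_kU_k\|_F^2+\|P_k-U_kU_k^*\|_F^2\le C_tr\Delta,$$
*and $\operatorname{rank}P_k\le3r$.*

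*Proof:* By Bessel's inequality and the variances of the entries, the first term has expectation at most $\|w-1\|_2^2+r^2/|I|$.

Given $\omega_i$, the average $|I|^{-1}\sum_{j\in I}\hat A_{ij}z_l^k(x_j)$ has mean $(1-1/|I|)(Az_l^k)(\omega_i)$ and variance at most $C_tr/(pn)$. Lemma 4(c) gives $\mathbb E\|HU_k-U_k/k\|_F^2\le C_tr\Delta$. Every number outside the interval defining $P_k$ is at least $1/10$ from $1/k$. This bounds the second term.

Next we count eigenvalues. Put $X=A-A_1-\sum_{0<|k|\le2}\Pi_k/k$. In the notation of Lemma 5,
$$H=\sum_{0<|k|\le2}\frac{U_kU_k^*}k+\tilde X+\tilde A_1+(H-\tilde A).$$
The four terms typically behave as follows.

- The first has at most $2r$ positive eigenvalues.
- We have $\|X\|\le1/(3\mu_t)+o(1)\le0.35$ and $\mathbb E|X|^4\le C_tr^2$. By Lemma 5, at most $C_tr^2/n$ eigenvalues of $\tilde X$ exceed $0.37$.
- Since $\mathbb E\|\tilde A_1\|_F^2\le C_t$, at most $C_t$ eigenvalues of $\tilde A_1$ exceed $0.01$.
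- By (F2), applied to each triangular half, $\|H-\tilde A\|\le C_t\big(\sqrt{r/(pn)}+\sqrt{r\log n}/(pn)\big)\le0.01$.

Weyl's inequalities give $\operatorname{rank}P_1+\operatorname{rank}P_2\le2r+C_tr\Delta$. To finish, sum over $k=1,2$ the identity
$$\|P_k-U_kU_k^*\|_F^2=\operatorname{rank}P_k-r+2\|U_k-P_kU_k\|_F^2+\|U_k^*U_k-\mathrm{Id}\|_F^2.\quad∎$$

The following is a sampled, circular analogue of the Friedgut–Kalai–Naor theorem [21].

**Lemma 7** (Flat vectors)**.** *Typically, every flat $v$ with $\|v-U_1U_1^*v\|\le\delta$ is within $C(\delta+\eta)^{1/4}$ of a phase multiple of some $u_l$.*

*Proof:* Let $f_c=\sum_lc_lz_l$ and $\ell(u)=\min\{1,||u|-1|\}$. The ball $\|c\|\le2$ has an $\eta$-net of size $(5/\eta)^{2r}$. Since $r/n=o(1)$, Hoeffding's inequality and (F1) show that typically the mean of $\ell(f_c)$ over the main group is within $C\eta$ of its uniform expectation, throughout this ball.

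For $c=U_1^*v$ this gives $\mathbb E\ell(f_c)\le C(\delta+\eta)$. We have $(|f_c|^2-1)^2\le\ell(f_c)(1+|f_c|)^4$, and $f_c$ is sub-Gaussian. By Cauchy–Schwarz,
$$C\sqrt{\delta+\eta}\ge\mathbb E(|f_c|^2-1)^2=(\|c\|^2-1)^2+\|c\|^4-\sum_l|c_l|^4.$$
The last two terms together are at least $\|c\|^2(\|c\|^2-\max_l|c_l|^2)$. So $c$ is within $C(\delta+\eta)^{1/4}$ of a phase multiple of a coordinate vector. Apply $U_1$. ∎

Call $\mathcal L$ *adequate* if, for all but $\vartheta r$ indices $l$, it contains a vector within $\vartheta$ of a phase multiple of $u_l$. The list in Algorithm 1 is adequate.

**Lemma 8** (Separation)**.** *If $\mathcal L$ is adequate then typically, after relabeling, there are phases $\chi_l$ with $\sum_l\|v_l-\chi_lu_l\|^2\le\vartheta r$.*

*Proof:* Lemma 6 gives $\|P_1-U_1U_1^*\|_*=o(r)$. By adequacy and the optimality of $q$,
$$\|\mathbb E_qvv^*-U_1U_1^*/r\|_*\le\vartheta.\tag{3}$$
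Pairing this with $(\mathrm{Id}-U_1U_1^*)^2$ and using Lemma 6 gives $\mathbb E_q\|v-U_1U_1^*v\|^2\le\vartheta$. By Markov's inequality and Lemma 7, with $q$-probability $1-\vartheta$ a draw is within $\vartheta$ of a phase multiple of some $u_l$. We then say that it has type $l$, and otherwise that it is bad.

By (2), $|\langle u_l,u_{l'}\rangle|\le2\eta$ for $l\ne l'$. Thus draws of the same type have overlap above $0.9$, and draws of different types have overlap below $0.1$.

Let $q_l$ be the probability of type $l$. By (3), $\|\sum_l(q_l-1/r)u_lu_l^*\|_*\le\vartheta$. Pair this matrix with $\sum_l\operatorname{sign}(q_l-1/r)u_lu_l^*$, which has norm at most 2. Since (2) gives $\sum_{l'\ne l}|\langle u_l,u_{l'}\rangle|^2\le2\eta$, we obtain $\sum_l|q_l-1/r|\le\vartheta$.

All but $\vartheta r$ types therefore have $q_l\ge1/(2r)$, and each of these is missed with probability at most $\sqrt\eta$. The expected number of bad draws is $\vartheta r$. By (2), each bad draw can cause the rejection of at most five types. So typically we keep exactly one vector from each of $(1-\vartheta)r$ types, and at most $\vartheta r$ bad vectors. Adjusting their number to $r$ affects at most $\vartheta r$ more. ∎

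For Stage 3 we work in $L^2(\nu_1)$, so that the constants do not depend on $\eta$. Let $h$ also denote multiplication by $h(b)$, and put $Q=\sqrt r\,AhA$. For a standard Gaussian $\gamma$, let
$$\beta=\frac{\sqrt3}{2\pi\mu_1}\,\mathbb E[\gamma h(\gamma)].$$
This is bounded below by a positive absolute constant.

**Lemma 9** (The cut signal)**.** *We have $Q=Q_0+Q_1$, where $\|Q_0\|\le C$, $\|Q_1\|_*\le C\sqrt r$, and*
$$\frac1r\sum_l|\langle z_l^2,Q_0z_l\rangle-\mathrm i\beta|=o(1).$$

*Proof:* Take $Q_0=\sqrt r(\Lambda+A_2)h(\Lambda+A_2)$. Each term of $Q_1$ contains $A_1$, so Lemma 4 bounds $\|Q_1\|_*$.

Let $f=\sum_lf_l(x(l))$ and $f'=\sum_lf'_l(x(l))$ have summands that are centered under the uniform measure. We claim that, with norms under that measure,
$$\sqrt r\,|\mathbb E_{\nu_1}[h(b)\bar ff']|\le C\|f\|_4\|f'\|_4.\tag{4}$$
As $h$ vanishes outside $[-1,1]$, we may remove the conditioning at the cost of the factor $1/\mu_1$. As $|h(b)-h(B)|\le C\zeta$, Hölder's inequality lets us replace $h(b)$ by $h(B)$.

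The functions $h$ and $h''$ are odd, $h'''$ is bounded, and $B$ stays symmetric when coordinates are removed. Taylor expansion therefore gives $\mathbb E[h(B)\mid x(l)]=O(r^{-1/2})$. It also shows that $\mathbb E[h(B)\mid x(l),x(l')]$ is an affine function plus $O(r^{-3/2})$. For $l\ne l'$, the affine part is orthogonal to $\bar f_lf'_{l'}$. Hence
$$|\mathbb E[h(B)\bar ff']|\le\frac C{\sqrt r}\sum_l\|f_l\|_2\|f'_l\|_2+\frac C{r^{3/2}}\sum_{l\ne l'}\|f_l\|_2\|f'_{l'}\|_2,$$
which proves (4). With Lemmas 2(a) and 4(a), it gives $\|Q_0\|\le C$.

It remains to evaluate $\langle z_l^2,Q_0z_l\rangle$. All errors below are averaged in absolute value over $l$. By (4) and Lemma 4(a,c), replacing $\Lambda z_l^k$ by $z_l^k/k$ costs $O(r^{-1/2})$. The terms with one factor $A_2$ then contribute $O(r^{-1/2})$ by Lemma 4(d). So does the term with two such factors, by Lemma 4(a). What remains is
$$\frac{\sqrt r}{2\mu_1}\,\mathbb E[h(b)\bar z_l].$$
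By Bessel's inequality, replacing $h(b)$ by $h(B)$ again costs $O(r^{-1/2})$. Expanding in $x(l)$ and using the central limit theorem,
$$\sqrt r\,\mathbb E[h(B)\bar z_l]=\sqrt{12}\;\mathbb Eh'(\gamma)\int_0^1(u-\tfrac12)e^{-2\pi\mathrm iu}du+o(1).$$
The integral equals $\mathrm i/(2\pi)$, and $\mathbb Eh'(\gamma)=\mathbb E[\gamma h(\gamma)]$. ∎

**Lemma 10** (Finding the cuts)**.** *If $\mathcal L$ is adequate, then typically $\sum_l|\Theta_l-\mathrm i\beta\bar\chi_l|\le\vartheta r$.*

*Proof:* Define $\mathcal A:\mathbb C^J\to L^2(\nu_1)$ by $\mathcal Ae=|J|^{-1/2}\sum_{i\in J}A(\cdot,\omega_i)e_i$. Let $U_k'$ be the analogue of $U_k$ on $J$. By (F1), typically $\|U'_k\|\le2$. Three further facts hold typically.

(i) By Lemma 5, $\mathcal A^*\mathcal A$ is the sum of a matrix of norm at most $C$ and a matrix of Frobenius norm at most $Cr/\sqrt n$.

(ii) By Lemma 4(c) and the variance computation of Lemma 6, $\sum_l\|k\mathcal AU'_ke_l-z_l^k\|_2^2=o(r)$.

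(iii) $\|\mathcal Ae\|_4\le C$ for all $e$ with entries of modulus at most $|J|^{-1/2}$.

To see (iii), note that by duality the supremum over $e$ equals
$$\sup_{\|u\|_{4/3}\le1}\frac1{|J|}\sum_{i\in J}|\langle u,A(\cdot,\omega_i)\rangle|.$$
Each summand has mean $\|Au\|_1\le C$, by the dual of Lemma 4(b). By symmetrization and contraction, applied to real and imaginary parts, the expected supremum is at most $C+C\,\mathbb E\||J|^{-1}\sum_i\sigma_iA(\cdot,\omega_i)\|_4$ for independent signs $\sigma_i$. The last term is at most $C\sqrt{r/n}$.

Now condition on all data within $J_0$ and the main group, on the output of Stage 2, and on the sets $J_1,J_2,J_3$. Given $\omega_j$, the mean of $\psi_{kl}(j)$ is $\phi_{kl}(\omega_j)$, where $\phi_{kl}=k\mathcal AV_ke_l$. Therefore $\mathbb E\Theta_l=\langle\phi_{2l},Q\phi_{1l}\rangle$.

*The mean.* Let $E_k=V_k-U_k'\operatorname{diag}(\chi_l^k)$. The matrix subtracted lies in the convex set of Stage 3. Hence $\|E_k\|\le4$, and Lemma 8 gives $\|E_k\|_F^2\le\vartheta r$. By (i),
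$$\|\mathcal AE_k\|_F^2\le C\|E_k\|_F^2+\frac{Cr}{\sqrt n}\|E_kE_k^*\|_F\le\vartheta r.$$
With (ii), this gives $\sum_l\|\phi_{kl}-\chi_l^kz_l^k\|_2^2\le\vartheta r$. Lemma 9 then yields
$$\sum_l|\langle\phi_{2l},Q_0\phi_{1l}\rangle-\mathrm i\beta\bar\chi_l|\le\vartheta r.$$
By (i) again,
$$\sum_l|\langle\phi_{2l},Q_1\phi_{1l}\rangle|\le2\|Q_1\|_*\|\mathcal AV_1\|\|\mathcal AV_2\|\le C\sqrt r\Big(1+\frac r{\sqrt n}\Big)=o(r).$$

*The variance.* By (iii) and Rosenthal's inequality, $\mathbb E|\psi_{kl}(j)|^4\le C$. Two summands of $\Theta_l$ are conditionally independent given their shared items and the sampling indicators joining those items to each other and to $J$. Their covariance is at most the second moment of the corresponding conditional mean. We bound it using Lemma 4(b) and $\mathbb E[|\hat A_{ij}|^2\mid\omega_i,\omega_j]\le Cr/p$.

- If only $i$ is shared, it is at most $r\|A\phi_{2l}\|_4^2\|A\phi_{1l}\|_4^2\le Cr$.
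- If only $j$ is shared, it is at most $r\|\psi_{2l}\|_4^2\|AhA\phi_{1l}\|_4^2\le Cr$, and similarly for $j'$.
- If $i$ and exactly one of $j,j'$ are shared, it is at most $Cr^2/p$.
- If only $j$ and $j'$ are shared, it is at most $Cr^2$, since each column of the kernel $AhA$ has $L^4$ norm at most $C\sqrt r$.
- If all three are shared, it is at most $Cr^3/p^2$.

Consequently,
$$\operatorname{Var}\Theta_l\le C\Big(\frac rn+\frac{r^2}{pn^2}+\frac{r^3}{p^2n^3}\Big)=o(1).\quad∎$$

*Proof of Theorem 1:* By Lemmas 8 and 10, the circular distance between $\arg(-\mathrm i\Theta_lv_l(i))/(2\pi)$ and $x_i(l)$ has average at most $\delta=\vartheta$ over $l\le r$ and $i\in I$.

A pair of items in $I$ is ordered correctly by $\hat\rho_l$ if three conditions hold: both circular errors are below $\sqrt\delta$, both true coordinates lie in $[\sqrt\delta,1-\sqrt\delta]$, and the true coordinates differ by more than $2\sqrt\delta$. On average these conditions exclude an $O(\sqrt\delta)$ fraction of the pairs.

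At most $(4\varepsilon+2\eta)n$ items lie outside $I$. Adding the discarded events gives $\mathbb E[\mathrm{err}]\le C_0\varepsilon+\vartheta$, with $C_0$ absolute. Choose $\varepsilon$, then $\eta$, then $K$. ∎

### B. Proof of Theorem 2

Fix $\pi$, let $\rho$ be uniform, and put $k=\lfloor n/2\rfloor$. The correlation $1-2d(\pi,\rho)$ is an average, over all matchings with $k$ pairs, of means of $k$ independent uniform signs. By convexity, its moment generating function is at most $e^{\lambda^2/(2k)}$. For a fixed output and relabeling, the correlation averaged over the $r$ rankings therefore has moment generating function at most $e^{\lambda^2/(2rk)}$.

Condition on the algorithm's randomness and, under random sampling, on the sampled set. With $s'$ binary answers, there are at most $2^{s'}r!$ combinations of output and relabeling. The expected maximum of their average correlations is at most
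$$\sqrt{2\log(2^{s'}r!)/(rk)}.$$
This bounds the conditional expectation of $1-2\,\mathrm{err}$. Jensen's inequality in $s'$ and $2k\ge n-1$ complete the proof. ∎

### C. Proof of Theorem 3

Algorithm 2 solves semidefinite programs and eigenvalue problems of polynomial size. Inverse-polynomial numerical errors are absorbed in the $o(1)$ terms. By Section IV-A, it suffices to show that its list is typically adequate.

Write $\mathbb E_I$ for the average over $i\in I$, and recall $f_c=\sum_lc_lz_l$. We repeatedly use the Cauchy–Schwarz inequality for pseudo-expectations. Put $L=1+r^2\log n/n$. The additional hypothesis $s\ge Kr^3\log^3n$ gives
$$\Delta L=o(1),\qquad(r\log n)^{3/2}/n=o(1).\tag{5}$$

**Lemma 11** (Certified moments)**.** *Let $N_l(c)=(\mathbb E_I-\mathbb E_{\nu_t})[f_c^2\bar z_l^2]$. Typically, every degree-4 pseudo-expectation in $c\in\mathbb C^r$ with $\tilde{\mathbb E}\|c\|^4\le4$ satisfies*
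$$\tilde{\mathbb E}\,\mathbb E_I|f_c|^4\le CL,\qquad\tilde{\mathbb E}\sum_l|N_l(c)|^2=o(1).$$

*Proof:* Let $\mathbf z_i=(z_l(x_i))_l$. The second-moment matrix of $\mathbf z_i\otimes\mathbf z_i$ has norm at most 2 under the uniform measure, and so at most 4 under $\nu_t$. By (F3), its empirical version typically has norm at most $CL$. This proves the first claim.

The supremum of $(\tilde{\mathbb E}\sum_l|N_l(c)|^2)^{1/2}$ over the stated pseudo-expectations is a seminorm in the coefficients of $(N_l)_l$. By symmetrization, we may replace $N_l$ by $|I|^{-1}\sum_i\sigma_if_c(x_i)^2\bar z_l^2(x_i)$ with independent signs $\sigma_i$. Set $K_{ij}=\sum_l\bar z_l^2(x_i)z_l^2(x_j)$ and $Z_i=\mathbf z_i\mathbf z_i^{\mathsf T}$. The sum of squares becomes
$$\frac r{|I|}\mathbb E_I|f_c|^4+\frac1{|I|^2}(c\otimes\bar c)^{\mathsf T}\Big[\sum_{i\ne j}\sigma_i\sigma_jK_{ij}\,Z_i\otimes\bar Z_j\Big](c\otimes\bar c).$$
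The first term contributes $O(rL/n)=o(1)$. The second contributes at most $4/|I|^2$ times the norm of the bracketed matrix.

By decoupling, it suffices to bound $\sum_i\sigma_iZ_i\otimes Y_i$, where $Y_i=\sum_{j\ne i}\sigma'_jK_{ij}\bar Z_j$ uses fresh signs. Hoeffding's inequality and (F1) give, in every fixed moment,
$$\max_{i\ne j}|K_{ij}|\le C\sqrt{r\log n},\qquad\Big\|\sum_iZ_iZ_i^*\Big\|=\Big\|\sum_iZ_i^*Z_i\Big\|\le Crn.$$
One application of (F3) gives $\mathbb E\max_i\|Y_i\|\le Cr\sqrt n\log n$, and likewise in $L^2$. A second gives
$$\mathbb E\Big\|\sum_i\sigma_iZ_i\otimes Y_i\Big\|\le Cn(r\log n)^{3/2}.$$
Now use (5). ∎

**Lemma 12.** *Let $\tilde{\mathbb E}$ be the solution found by Algorithm 2, and put $c=U_1^*v$. Typically, $r\,\tilde{\mathbb E}|c_l|^4\ge1-\vartheta$ for all but $\vartheta r$ indices $l$.*

*Proof:* By (2) and Lemma 6, the uniform distribution on $u_1,\dots,u_r$ is feasible with value at most $C_t\Delta$. Put $c'=U_2^*y$. The norm constraints give $\tilde{\mathbb E}\|Xv\|^2,\tilde{\mathbb E}\|Xy\|^2\le2\|X\|_F^2/r$ for every matrix $X$. So Lemma 6 implies
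$$\tilde{\mathbb E}\|v-U_1c\|^2+\tilde{\mathbb E}\|y-U_2c'\|^2\le C_t\Delta.\tag{6}$$
By (2), $\tilde{\mathbb E}\|c\|^4\le4$ and $\tilde{\mathbb E}\|c'\|^2\le1+2\eta$.

Let $\mathsf v=\sqrt{|I|}\,v$, whose entries have modulus one. Write $f=f_c$ and $f'=\sum_lc'_lz_l^2$. On $I$,
$$f^2\bar f'-1=(f-\mathsf v)(f+\mathsf v)\bar{\mathsf v}^2+f^2\,\overline{(f'-\mathsf v^2)}.$$
By (5), (6) and Lemma 11,
$$|\tilde{\mathbb E}\,\mathbb E_I[f^2\bar f']-1|\le C_t\sqrt{\Delta L}=o(1).$$
Replacing $\mathbb E_I$ by $\mathbb E_{\nu_t}$ changes this expression by at most $|\tilde{\mathbb E}\sum_l\bar c'_lN_l(c)|=o(1)$.

We next pass to the uniform measure. Since $|w-1|\le1$ and $\mathbb E|w-1|\le2\eta$, Hölder's inequality gives $\mathbb E[(w-1)^2|f'|^2]\le C\sqrt\eta\,\|c'\|^2$. This is an inequality between quadratic forms in $c'$, so it holds under $\tilde{\mathbb E}$. Also $\tilde{\mathbb E}\,\mathbb E|f|^4\le8$. The change of measure therefore costs $C\eta^{1/4}$.

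Under the uniform measure, $\mathbb E[f^2\bar f']=\sum_lc_l^2\bar c'_l$. Cauchy–Schwarz now gives $\tilde{\mathbb E}\sum_l|c_l|^4\ge1-\vartheta$. Each term satisfies $\tilde{\mathbb E}|c_l|^4\le\tilde{\mathbb E}|c_l|^2\le(1+2\eta)/r$, and Markov's inequality finishes the proof. ∎

*Proof of Theorem 3:* Let $\mathcal M(G)=r\,\tilde{\mathbb E}[(v^*Gv)vv^*]$, and fix an index $l$ supplied by Lemma 12. The matrix $\mathcal M(u_lu_l^*)$ is positive semidefinite, has trace at most $1+2\eta$, and has quadratic form at least $1-\vartheta$ at $u_l$. Hence
$$\|\mathcal M(u_lu_l^*)-u_lu_l^*\|\le\vartheta.$$

For a unit vector $u$ and a tensor $T$ of Frobenius norm one,
$$\big|\tilde{\mathbb E}[(v^*u)\langle T,v\otimes vv^*\rangle]\big|^2\le\tilde{\mathbb E}|v^*u|^2\cdot\tilde{\mathbb E}|\langle T,v\otimes vv^*\rangle|^2\le\frac2r\cdot\frac2r.$$
To bound the last factor, contract $T$ with $v$ first, use $\|vv^*\|_F=1$, and apply the norm constraint. This is a degree-6 inequality. Taking the supremum over $T$ shows that, for any orthonormal basis $(E_a)$ of the Hermitian matrices,
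$$\sum_a\|\mathcal M(E_a)u\|^2=r^2\big\|\tilde{\mathbb E}[(v^*u)\,v\otimes vv^*]\big\|_F^2\le4.$$

Write $G=\gamma u_lu_l^*+G'$, where the standard Gaussian $\gamma$ is independent of $G'$. By (F3), $\|\mathcal M(G')\|\le C\sqrt{\log n}$ with probability at least $1/2$. Independently, $\gamma\ge\sqrt{\log n}/\eta$ with probability at least $n^{-1/\eta^2}$.

On both events, $\|\mathcal M(G)/\gamma-u_lu_l^*\|\le\vartheta$. The top eigenvector is then within $\vartheta$ of a phase multiple of $u_l$. Since $u_l$ is flat, passing to a nearest flat vector at most doubles this distance.

Over all repetitions, each such $l$ is missed with probability at most $e^{-n/2}$. A union bound shows that the list is typically adequate. ∎

## V. Conclusion

We studied learning a large odd number $r$ of independent uniform rankings from their pairwise majorities. For small constant average Kendall error and $r$ between $\log n$ and a small multiple of $n$, $\Theta(rn)$ verdicts are necessary and sufficient. Recovery takes polynomial time once the number of verdicts also exceeds a constant times $r^3\log^3n$.

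The constants and the exponent of the running time depend on the accuracy, and we have not optimized them. Our arguments do not cover correlated rankings or small electorates such as $r=3$. They also leave open whether polynomial time suffices for $r$ between $n^{2/3}$ and $n$.
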